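# AN OPTIMIZED STOCHASTIC MESH ESTIMATES THE LOSS FUNCTION OF A BOUNDED PAYOFF WITHIN A FACTOR $e$ OF THE MINIMAX MSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a portfolio's loss can be estimated across scenarios from $k$ payoff evaluations. The model is known and has densities, the payoff is an unknown bounded function of the inner path, and errors are worst case over payoffs. For every such model and every $k$, no adaptive or nonlinear procedure improves on the scenario-averaged mean squared error (MSE) of the best stochastic mesh by more than a factor $e$. When paths may be chosen freely, a singular value formula gives the minimax MSE within a factor $4e$. For free and for non-nested sampling, we characterize when the rate $k^{-1}$ is attainable and find its exact constant. The mesh is also optimal up to universal constants for three standard risk measures estimated uniformly over hedges. Finally, we determine up to universal constants the minimax error of a single squared tracking error estimated from non-nested paths.

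## 1 INTRODUCTION

The loss of a derivative portfolio at a risk horizon is a conditional expectation given a market scenario. Standard nested simulation estimates it separately in each scenario, and the resulting risk estimators have MSE of order $k^{-2/3}$ with budget $k$ (Gordy and Juneja 2010). Faster procedures allocate samples sequentially (Broadie et al. 2011), or share them among scenarios through kriging (Liu and Staum 2010), regression (Broadie et al. 2015) or kernel smoothing (Hong et al. 2017).

The stochastic mesh of Broadie and Glasserman (2004) shares samples in a particularly simple way. It draws one pool of paths and values each scenario by a weighted average of the payoffs. Zhang et al. (2022) obtained the rate $k^{-1}$ for likelihood ratio weights, and Feng, Liu, and Zhang (2022) extended the analysis to average weights. Belomestny et al. (2020) gave complexity bounds for optimal stopping. The weights and the sampling density have also been optimized within particular families (Broadie et al. 2000; Feng and Song 2020; Beh and Morio 2026).

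These results do not compare the mesh with all other procedures. Moreover, the likelihood ratio moments in the error bounds may be infinite, or exponentially large in the dimension. It is therefore unclear whether a poor bound reflects a weakness of the mesh or the difficulty of the problem.

We answer this question for bounded payoffs of the inner path, with cost measured in payoff evaluations. Our main result is that the best mesh estimates the loss function with worst-case MSE at most $e$ times that of any procedure. The factor does not depend on the model, the dimension or the budget. No moment condition on the likelihood ratio is needed. We then express the minimax error through singular values and transfer the results to risk measures.

The closest results are in statistics. Donoho et al. (1990) proved that linear estimators are minimax within a constant for diagonal problems on boxes. Juditsky and Nemirovski (2018a, 2018b) treated general linear maps under a fixed Gaussian observation scheme. Their factor grows logarithmically with the dimension of the box, which is infinite here. Chen et al. (2020) conjectured a constant gap for non-adaptive sampling of bounded data, and we prove their conjecture as a by-product. For other input classes and norms, adaptive sampling can gain a power of the budget (Heinrich 2024).

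Our proofs use the duality between linear estimators and Gaussian priors, as in Juditsky and Nemirovski (2018a), and the van Trees argument (Gill and Levit 1995). Scaling a Gaussian prior until it fits in a box costs a logarithm. We instead take the sine of a Gaussian process, which is bounded, keeps a fixed fraction of the linear part, and has bounded Fisher information. Nonlinear rounding of Gaussians, its inversion by power series (due to Krivine), and change of density are ideas from the theory of Grothendieck's inequality; see Pisier (2012).

Section 2 formulates the problem and Section 3 defines the mesh. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2 PROBLEM FORMULATION

Let $S_0,\dots,S_N$ be the risk factors at times $t_0<\dots<t_N$, with risk horizon $t_\tau$. The scenario $X$ is $S_\tau$, or the history up to $t_\tau$, and has law $\mu$. Given $X=x$, the inner path $Y=(S_{\tau+1},\dots,S_N)$ has a Lebesgue density $f(x,\cdot)$ under the pricing measure.

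Let $\nu$ be the law with density $\bar f=\int f(x,\cdot)\mu(dx)$, and put $w(x,y)=f(x,y)/\bar f(y)$. We discard the $\mu$-null set of scenarios for which $\int w(x,\cdot)d\nu\ne1$. In a Markov model, $w$ is the usual one-step likelihood ratio. The loss function is

$$L(x)=Kh(x)=\int w(x,y)h(y)\,\nu(dy),\qquad h\in\mathcal H=\{h\text{ Borel}:|h|\le1\}.$$

The payoff may depend on the whole inner path, and any known function of the scenario may be added to $L$. General payoffs $h(x,y)$ are not covered.

A *procedure* knows the model, may randomize, and evaluates $h$ at $k$ paths $Y_1,\dots,Y_k$. Other computations are free. We consider three designs.

- **(P) Plain.** The paths are independent with law $\nu$, as in Feng, Liu, and Zhang (2022).
- **(N) Nested.** The procedure selects a scenario $x_j$ using all earlier results, and $Y_j$ is drawn from $f(x_j,\cdot)$.
- **(F) Free.** The procedure selects $Y_j$ itself using all earlier results.

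The output $\hat L(x)$ is any measurable function of $x$ and the data. With $\|\cdot\|_r$ the norm of $L^r(\mu)$, the minimax error of a design is

$$\mathcal E_r(k)=\inf_{\text{procedures}}\ \sup_{h\in\mathcal H}\big(\mathbb E\|\hat L-L\|_r^r\big)^{1/r}.\tag{1}$$

Risk measures $\alpha=\mathbb Eg(L(X))$ with quadratic, hockey-stick and indicator $g$ are treated in Section 4.2.

## 3 STOCHASTIC MESH METHOD WITH OPTIMIZED WEIGHT

Each design determines a convex set $\mathcal Q$ of densities with respect to $\nu$. It is $\{1\}$ under (P), the set of mixtures $\int w(x,\cdot)\pi(dx)$ under (N), and the set of all densities under (F). A *mesh* draws independent paths from $q\nu$, where $q\in\mathcal Q$, and returns

$$\hat L(x)=\frac1k\sum_{j=1}^kh(Y_j)\frac{a(x,Y_j)}{q(Y_j)}.\tag{2}$$

Here $a$ is a fixed kernel that vanishes where $q$ does. Neither $q$ nor $a$ depends on $h$. The choice $a=w$ gives likelihood ratio weights. If in addition $\pi$ is uniform on $x_1,\dots,x_n$, the weight is the average weight $f(x,y)/\big(n^{-1}\sum_lf(x_l,y)\big)$.

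Let $\mathcal M_r(k)$ be the infimum in (1) restricted to meshes. To bound it, let $\mathcal V$ be the set of Borel maps from paths to the unit ball of $\ell^2$. For $v\in\mathcal V$ and real $t>0$, define

$$J_t(x)=\Big\|\int(w-a)(x,y)v(y)\,\nu(dy)\Big\|^2+\frac1t\int\frac{a(x,y)^2}{q(y)}\,\nu(dy),$$

with $J_t(x)=\infty$ if the second integral diverges, and

$$\phi_r(t)=\inf_{q\in\mathcal Q,\,a}\ \sup_{v\in\mathcal V}\big\|J_t^{1/2}\big\|_r.$$

For $t=k$ and $v=(h,0,\dots)$, the two terms bound the squared bias and the variance of (2). Jensen's inequality gives

$$\mathcal E_r(k)\le\mathcal M_r(k)\le\phi_r(k),\qquad1\le r\le2.\tag{3}$$

Directly from the definition, $t\phi_r(t)^2$ is nondecreasing in $t$.

One family of weights is explicit. Call a density $q$ *admissible* if $K$ extends to a bounded operator from $L^2(q\nu)$ to $L^2(\mu)$. Let $\sigma_i=\sigma_i(q)$ be its $i$th singular value, that is, its distance from the operators of rank less than $i$. The density $q=1$ is always admissible, and the $\sigma_i(1)$ are the canonical correlations of $X$ and $Y$, including the trivial one. Each $\sigma_i>\sigma_k$ has singular functions $\varphi_i(x)$ and $\chi_i(y)$. The *shrunk weight* is

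$$\frac{a(x,y)}{q(y)}=\sum_{i:\,\sigma_i>\sigma_k}(\sigma_i-\sigma_k)\,\varphi_i(x)\chi_i(y).\tag{4}$$

It amounts to regressing the likelihood ratio mesh on basis functions supplied by the model and shrinking the coefficients.

## 4 ANALYSIS

All results in this section hold in every model of Section 2.

### 4.1 Analysis for $\hat L$

Call a law $\lambda$ on paths *attainable* if $\lambda=q\nu$ for some $q\in\mathcal Q$. Under (F), call every law attainable. For $v\in\mathcal V$ put

$$u_x=\int w(x,\cdot)v\,d\nu,\qquad\Gamma_\lambda=\int v\otimes v\,d\lambda,\qquad s_t(x;\lambda)^2=\langle u_x,(I+t\Gamma_\lambda)^{-1}u_x\rangle.$$

The first lemma finds one $v$ that is difficult for all sampling laws.

**Lemma 1** For $1\le r\le2$ and $t>0$, there is $v\in\mathcal V$ such that $\|s_t(\cdot;\lambda)\|_r\ge\phi_r(t)$ for every attainable $\lambda$.

We assume from now on that the procedures in our lower bounds clip their outputs to $[-1,1]$ and never evaluate a path twice. Neither change increases the error. In the *coin experiment* with mean $m\in\mathcal H$, the $j$th evaluation returns a sign $Z_j$ whose conditional mean, given the past and $Y_j$, is $m(Y_j)$.

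**Lemma 2** If a procedure has error at most $\epsilon$ on $\mathcal H$, then it estimates $Km$ with error at most $\epsilon$ in the coin experiment, for every $m\in\mathcal H$. The same holds for the root MSE when the target is the number $\|Km\|_2^2$.

Let $\theta$ be a sequence of independent standard normal variables. For $v\in\mathcal V$ and $\kappa>0$, the *sine prior* is

$$m_\theta(y)=c(y)\sin G(y),\qquad G(y)=\kappa\langle v(y),\theta\rangle,\qquad c(y)=e^{\kappa^2(\|v(y)\|^2-1)/2}\le1.\tag{5}$$

We set $G(y)=0$ where its series diverges.

**Lemma 3** Run a procedure in the coin experiment with mean (5), and let $\lambda$ be the average of the unconditional laws of $Y_1,\dots,Y_k$. Then, for every $x$,

$$\mathbb E\big(\hat L(x)-Km_\theta(x)\big)^2\ge\kappa^2e^{-\kappa^2}s_{\kappa^2k}(x;\lambda)^2.$$

This $\lambda$ is attainable, however the procedure adapts. Taking $v$ from Lemma 1 and $\kappa^2=t/k$, the three lemmas give

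$$k\,\mathcal E_2(k)^2\ge e^{-t/k}\,t\,\phi_2(t)^2\qquad\text{for all }t>0.\tag{6}$$

The case $t=k$, together with (3), proves the main theorem.

**Theorem 1** For each of the three designs and every $k\ge1$,

$$e^{-1}\phi_2(k)^2\le\mathcal E_2(k)^2\le\mathcal M_2(k)^2\le\phi_2(k)^2.$$

Thus sequential allocation, regression, kernel smoothing and neural networks can improve on the worst-case MSE of the best mesh by a factor of at most $e$. In the first inequality, $e$ cannot be replaced by a number below 2. For $w\equiv1$ and $k=1$ we have $\phi_2(1)^2=1/2$, while $h(Y_1)/2$ has MSE at most $1/4$.

The hockey-stick and indicator functions call for the $L^1$ error, which needs a further argument.

**Theorem 2** For each design, every $k\ge1$ and $1\le r\le2$,

$$\phi_r(k)/700\le\mathcal E_r(k)\le\mathcal M_r(k)\le\phi_r(k).$$

The proofs of Theorems 1 and 2 use only that $\bar w(x)=\int|w(x,\cdot)|d\nu$ lies in $L^2(\mu)$, with outputs clipped to $\pm\bar w(x)$. Replacing $w$ by $wb$ in $K$, and keeping $\mathcal Q$, therefore extends both theorems to the class $|h|\le b$ for a known $b\in L^2(\nu)$. This includes call options on square-integrable assets.

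We next evaluate the minimax error.

**Theorem 3** (i) Let $\mathcal S(k)=\inf_q k^{-1}\sum_{i\le k}\sigma_i(q)^2$, the infimum being over admissible densities. Under (F),

$$\frac{\mathcal S(k)}{4e}\le\mathcal E_2(k)^2\le\mathcal S(k).$$

For each admissible $q$, the mesh (4) has worst-case MSE at most $k^{-1}\sum_{i\le k}\sigma_i(q)^2$.

(ii) As $k\to\infty$, the quantity $k\,\mathcal E_2(k)^2$ tends to

$$C_P=\iint w^2\,d\mu\,d\nu\quad\text{under (P)},\qquad C_F=\Big(\int\|w(\cdot,y)\|_2\,\nu(dy)\Big)^2\quad\text{under (F)},$$

whether these are finite or infinite.

When the constant in (ii) is finite, the likelihood ratio mesh attains it, with $q=1$ or $q(y)\propto\|w(\cdot,y)\|_2$ respectively. When it is infinite, no procedure estimates the loss function at rate $k^{-1}$ uniformly on $\mathcal H$.

### 4.2 Analysis for $\hat\alpha$

One simulation is often used to assess many hedges. Let $\mathcal B$ be a countable $L^2(\mu)$-dense set of functions $\ell$ of the scenario with $|\ell|\le1$, representing hedges of known value. The tracking error, expected excess loss and probability of a large loss are

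$$\alpha_2(\ell)=\|L-\ell\|_2,\qquad\alpha_1(\ell)=\int(L-\ell)^+d\mu,\qquad\alpha_0(\ell,\gamma)=\mu(L-\ell>\gamma).$$

Let $\mathcal R_2(k)$, $\mathcal R_1(k)$ and $\mathcal R_0(k)$ be the minimax values over $\mathcal H$ of

$$\Big(\mathbb E\sup_{\ell\in\mathcal B}|\hat\alpha_2-\alpha_2|^2\Big)^{1/2},\qquad\mathbb E\sup_{\ell\in\mathcal B}|\hat\alpha_1-\alpha_1|,\qquad\mathbb E\sup_{\ell\in\mathcal B}\int_{-2}^2|\hat\alpha_0-\alpha_0|\,d\gamma.$$

The competing procedures need not estimate $L$.

**Theorem 4** For each design and every $k\ge1$,

$$\frac{\phi_2(k)}{2\sqrt e}\le\mathcal R_2(k)\le\phi_2(k),\qquad\frac{\phi_1(k)}{2800}\le\mathcal R_1(k)\le\mathcal R_0(k)\le\phi_1(k).$$

The upper bounds are obtained by substituting a mesh for $L$.

A single risk number can be easier. Consider the squared tracking error $\alpha=\mathbb EL(X)^2$. Under (N) or (F), two inner paths per scenario give an unbiased estimator and the rate $k^{-1}$. Under (P) the answer depends on the model. Put $H(y,y')=\int w(x,y)w(x,y')\mu(dx)$ and

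$$\psi(k)=\inf_A\Big\{\sup_{v\in\mathcal V}\Big|\iint(H-A)(y,y')\langle v(y),v(y')\rangle\,\nu(dy)\nu(dy')\Big|+\frac{\|A\|_{\rm HS}}k\Big\}.$$

Here $A$ ranges over symmetric kernels in $L^2(\nu\otimes\nu)$, whose norm is $\|\cdot\|_{\rm HS}$.

**Theorem 5** Let $\mathcal R(k)$ be the minimax root MSE for $\alpha=\mathbb EL(X)^2$ over $\mathcal H$ under (P). There is a universal constant $C$ such that, for every $k\ge1$,

$$\max\Big\{\frac{\psi(k)}9,\frac1{10\sqrt k}\Big\}\le\mathcal R(k)\le C\Big(\psi(k)+\frac1{\sqrt k}\Big).$$

Moreover, $\psi(k)^2\le2k^{-2}\sum_{i\le k^2}\sigma_i(1)^4$.

Non-nested paths therefore give worst-case MSE $O(k^{-1})$ for this risk measure if and only if $\psi(k)=O(k^{-1/2})$. The decay $\sigma_i(1)=O(i^{-1/8})$ suffices, whereas $C_P<\infty$ requires $\sum_i\sigma_i(1)^2<\infty$.

## 5 EXAMPLES

**Black–Scholes model.** Take $d$ assets with nonsingular covariance, $t_0=0$ and $S_0$ fixed, and put $\rho^2=t_\tau/t_{\tau+1}$. In standardized log-prices, $X\sim N(0,I)$, and the next price $y$ has conditional law $N(\rho x,(1-\rho^2)I)$. Gaussian integration gives

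$$\|w(\cdot,y)\|_2^2=(1-\rho^4)^{-d/2}e^{\rho^2|y|^2/(1+\rho^2)},\qquad C_P=(1-\rho^2)^{-d},\qquad C_F=\Big(\frac{1+\rho^2}{1-\rho^2}\Big)^{d/2}.$$

The optimal sampling law for $y$ is $N(0,(1+\rho^2)I)$, which is the average of the transition laws over $x\sim N(0,2I)$. Hence averaging the transition density over scenarios of doubled variance gives a mesh that is asymptotically minimax among all procedures. With daily steps and $\tau=21$, the constants are $C_P=22^d$ and $C_F=43^{d/2}$.

**Higher moments of the error.** A model with single-factor stress scenarios shows that the range of $r$ in Theorem 2 cannot be enlarged.

**Proposition 1** For $2<r<\infty$ and each design, $\mathcal M_r(k)/\mathcal E_r(k)$ is unbounded over models and budgets.

**A finite pool.** Let $h\in[-1,1]^n$. A pair $(E,b)$, with $E\subset\{1,\dots,n\}$ and $b\in\mathbb R^n$, is drawn from a known finitely supported law. One observes $E$, $b$ and $(h_i)_{i\in E}$, and estimates $\langle b,h\rangle$. Chen et al. (2020) call an estimator *semilinear* if it is linear in $h$ for each $(E,b)$. They conjectured that this restriction costs only a constant factor.

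**Proposition 2** The best worst-case MSE of a semilinear estimator is at most $\pi/2$ times that of any estimator.

## 6 CONCLUSIONS

For bounded payoffs, the worst-case difficulty of estimating a loss function is determined within a universal constant by a choice of mesh density and weights. Adaptivity and nonlinearity gain at most a factor $e$ in MSE.

The results have three limits. They do not count the cost of computing the weights. Smoother payoff classes may allow smaller errors. For a single risk number we have characterized only the quadratic case.

## A APPENDICES

### A.1 Preliminaries

We use the following minimax theorem (Fan 1953). Let $F$ be real-valued on the product of a convex set and a compact convex set. If $F$ is convex in the first variable, and concave and upper semicontinuous in the second, then $\inf\max F=\max\inf F$.

Let $\mathcal C$ be the set of symmetric kernels in the unit ball of $L^\infty(\nu\otimes\nu)$ that are positive semidefinite on $L^2(\nu)$. It is convex, and is compact and metrizable in the weak-* topology. We write $\langle R,\Sigma\rangle=\iint R\Sigma\,d\nu\,d\nu$.

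The elements of $\mathcal C$ are exactly the kernels $\langle v(y),v(y')\rangle$ with $v\in\mathcal V$. Such kernels clearly lie in $\mathcal C$. Conversely, the spectral theorem gives $\Sigma=\sum_iv_i\otimes v_i$ in $L^2$, and

$$\sum_i\Big(\frac1{\nu(E)}\int_Ev_i\,d\nu\Big)^2\le1\qquad\text{whenever }\nu(E)>0.$$

Martingale convergence along dyadic cubes and Fatou's lemma give $\sum_iv_i^2\le1$ almost everywhere. Taking tensor products of the maps $v$ shows that $\mathcal C$ is closed under pointwise multiplication.

### A.2 Proof of Lemma 1

Fix $q$, $v$ and $x$, and write $s=s_t(x;q\nu)$ and $z=(I+t\Gamma_{q\nu})^{-1}u_x$. By Cauchy–Schwarz,

$$s^2=\Big\langle z,\int(w-a)v\,d\nu\Big\rangle+\int a\langle z,v\rangle\,d\nu\le J_t(x)^{1/2}\langle z,(I+t\Gamma_{q\nu})z\rangle^{1/2}=J_t(x)^{1/2}s.$$

The measurable choice $a=tq\langle z,v\rangle$ gives $J_t(x)=s^2$. Thus $\min_aJ_t(x)=s^2$.

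The function $J_t(x)$ depends on $v$ through its kernel $\Sigma\in\mathcal C$, affinely and weak-* continuously. Fix $q$, and restrict $a$ to the convex set on which $\int(\int a^2/q\,d\nu)^{r/2}d\mu<\infty$. Then $F(a,\Sigma)=\int J_t^{r/2}d\mu$ is finite. It is convex in $a$, since $J_t^{1/2}$ is a seminorm of an affine function of $a$. It is concave in $\Sigma$ since $r\le2$, and continuous in $\Sigma$ by dominated convergence. The minimax theorem gives

$$\phi_r(t)^r=\inf_q\max_\Sigma\Psi(q,\Sigma),\qquad\Psi(q,\Sigma)=\inf_aF(a,\Sigma)=\int s_t(x;q\nu)^r\mu(dx).$$

As an infimum of continuous concave functions, $\Psi$ is concave and upper semicontinuous in $\Sigma$. If $u_x\ne0$, then

$$s^{-2}=\inf\{\langle z,(I+t\Gamma_{q\nu})z\rangle:\langle z,u_x\rangle=1\}$$

is positive and concave in $q$. Hence $s^r$ and $\Psi$ are convex in $q$. A second application of the minimax theorem gives $\Sigma$ with $\Psi(q,\Sigma)\ge\phi_r(t)^r$ for all $q\in\mathcal Q$.

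Under (F) we must also treat singular laws. Change $v$ on a null set so that all its values lie in the support of its distribution under $\nu$. Given $\lambda$, draw $y$ from $\lambda$ and then $y'$ from $\nu$ conditioned on $\|v(y')-v(y)\|<\delta$. The law of $y'$ has a density $q$, and $\|\Gamma_{q\nu}-\Gamma_\lambda\|\le2\delta$. Let $\delta\to0$. ∎

### A.3 Proof of Lemma 2

Attach independent uniform variables $U_E\in[-1,1]$ to the dyadic cubes $E$ of side $2^{-n}$. For $y\in E$, put $h_n(y)=1$ if $U_E\le m(y)$, and $h_n(y)=-1$ otherwise. Then $\mathbb Eh_n=m$ and

$$\mathbb E\big(Kh_n(x)-Km(x)\big)^2\le\sum_E\Big(\int_E|w(x,\cdot)|\,d\nu\Big)^2\longrightarrow0,$$

because $\nu$ has no atoms. By dominated convergence, $\mathbb E\|Kh_n-Km\|_2^2\to0$. So the procedure run on $h_n$ estimates the target for $m$ with error at most $\epsilon+o(1)$.

Until a cube is revisited, this run has the law of the coin experiment. The total variation distance between the two runs is therefore at most the probability that two paths in the coin experiment share a cube. This tends to zero because the paths are almost surely distinct. The loss is bounded, so the claim follows. ∎

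### A.4 Proof of Lemma 3

Let $\mathcal D$ be all the data, including the procedure's random numbers. Write $G_j=G(Y_j)$ and $c_j=c(Y_j)$. Relative to the coin experiment with mean zero, $\mathcal D$ has conditional density

$$\Lambda=\prod_{j=1}^k(1+Z_jc_j\sin G_j)$$

given $\theta$. The rules that select the paths cancel in this ratio. We have $\partial\Lambda/\partial G_j=\Lambda\xi_j$, where

$$\xi_j=\frac{Z_jc_j\cos G_j}{1+Z_jc_j\sin G_j},\qquad 0/0=0.$$

Given $\theta$, the past and $Y_j$, the variable $\xi_j$ has mean zero and variance

$$\frac{c_j^2\cos^2G_j}{1-c_j^2\sin^2G_j}\le1.\tag{7}$$

For $z\in\ell^2$ define the score

$$\Xi=\langle z,\theta\rangle-\kappa\sum_j\langle z,v(Y_j)\rangle\xi_j.$$

For fixed data, Gaussian integration by parts under the prior gives

$$\mathbb E_\theta[\langle z,\theta\rangle\Lambda]=\kappa\sum_j\langle z,v(Y_j)\rangle\,\mathbb E_\theta[\Lambda\xi_j].$$

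Hence $\mathbb E[\Xi\mid\mathcal D]=0$. By (7) and orthogonality of martingale differences,

$$\mathbb E[\Xi\mid\theta]=\langle z,\theta\rangle,\qquad\mathbb E\,\Xi^2\le\langle z,(I+\kappa^2k\Gamma_\lambda)z\rangle.$$

Another integration by parts gives $\mathbb E[\langle z,\theta\rangle m_\theta(y)]=\kappa e^{-\kappa^2/2}\langle z,v(y)\rangle$. Therefore

$$\mathbb E\big[\Xi\,(Km_\theta(x)-\hat L(x))\big]=\kappa e^{-\kappa^2/2}\langle z,u_x\rangle.$$

Take $z=(I+\kappa^2k\Gamma_\lambda)^{-1}u_x$ and apply Cauchy–Schwarz. ∎

### A.5 Proof of Theorem 2

We split the score into a bounded part and a small remainder, and control the remainder with an auxiliary mesh.

Let a procedure have error $\epsilon$, and put $n=50k$. Choose $(q,a)$ with $\sup_v\|J_n^{1/2}\|_r\le\phi_r(n)+\delta$. Take $v$ from Lemma 1 with $t=4n$. Run the procedure in the coin experiment with prior (5) and $\kappa=1$. Write $L=Km_\theta$, and let $\lambda$ be as in Lemma 3.

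Add to $\mathcal D$ a further $2n$ observations $(Y_i',Z_i')$, where $Y_i'\sim q\nu$ and $Z_i'=m_\theta(Y_i')+\zeta_i$. The $Y_i'$ and the standard normal $\zeta_i$ are independent of each other and of everything else. Define

$$\tilde L(x)=\frac1{2n}\sum_iZ_i'\frac{a(x,Y_i')}{q(Y_i')},\qquad\omega(x)^2=\mathbb E\big(\tilde L(x)-L(x)\big)^2.$$

The conditional second moment of $Z_i'$ is at most 2, and $\mathbb E[m_\theta\otimes m_\theta]\in\mathcal C$. Hence $\|\omega\|_r\le\phi_r(n)+\delta$.

Put $B=I+2n\Gamma_\lambda+2n\Gamma_{q\nu}$ and $s(x)^2=\langle u_x,B^{-1}u_x\rangle$. Lemma 1, applied to $(\lambda+q\nu)/2$, gives

$$\|s\|_r\ge\phi_r(4n)\ge\phi_r(n)/2.$$

Fix $x$ with $s(x)>0$ and $\omega(x)<\infty$. Let $z=B^{-1}u_x/s(x)$, so that $\langle z,Bz\rangle=1$. The score of the enlarged experiment is $\Xi=\Xi_0-\Xi_1$, where

$$\Xi_0=\langle z,\theta\rangle-\sum_i\langle z,v(Y_i')\rangle c(Y_i')\cos(G(Y_i'))\,\zeta_i,\qquad\Xi_1=\sum_j\langle z,v(Y_j)\rangle\xi_j.$$

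The argument of A.4, with $\Lambda$ multiplied by the normal densities of the $Z_i'$, gives

$$\mathbb E[\Xi\mid\mathcal D]=0,\qquad\mathbb E[\Xi L(x)]=e^{-1/2}s(x),\qquad\mathbb E\,\Xi_1^2\le\frac k{2n}=\frac1{100}.$$

Given $\theta$ and the $Y_i'$, the variable $\Xi_0$ is normal with mean $\langle z,\theta\rangle$ and variance at most $W=\sum_i\langle z,v(Y_i')\rangle^2$. The variable $W$ is independent of $\theta$, and satisfies $\|z\|^2+\mathbb EW\le1$ and $\operatorname{Var}W\le\|z\|^2\mathbb EW$. Thus

$$\mathbb E\,\Xi_0^4\le3(\|z\|^2+\mathbb EW)^2+3\|z\|^2\mathbb EW\le4.$$

Let $\bar\Xi$ be $\Xi_0$ clipped to $[-5,5]$. Since $|\Xi_0-\bar\Xi|\le\Xi_0^2/20$, the difference $\Xi-\bar\Xi$ has $L^2$ norm at most $1/5$. Subtract from $\bar\Xi$ and $\Xi-\bar\Xi$ their conditional means given $\mathcal D$. This gives $\Xi=\Xi'+\Xi''$ with both terms conditionally centered, $|\Xi'|\le10$ and $\mathbb E(\Xi'')^2\le1/25$. Consequently

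$$e^{-1/2}s(x)=\mathbb E[\Xi'(L-\hat L)(x)]+\mathbb E[\Xi''(L-\tilde L)(x)]\le10\,\mathbb E|\hat L(x)-L(x)|+\frac{\omega(x)}5.$$

Take $L^r(\mu)$ norms, use Lemma 2, and let $\delta\to0$:

$$10\epsilon\ge\Big(\frac1{2\sqrt e}-\frac15\Big)\phi_r(n)\ge\frac{0.103}{\sqrt{50}}\,\phi_r(k)\ge\frac{\phi_r(k)}{70}.$$

The remaining inequalities are (3). ∎

### A.6 Proof of Theorem 3

Write $K_ah(x)=\int a(x,\cdot)h\,d\nu$.

**Upper bound in (i).** For the weight (4), the operator $K-K_a$ has norm at most $\sigma_k$ on $L^2(q\nu)$. Applying this to each coordinate of $v$ gives

$$\int J_k\,d\mu\le\sigma_k^2+\frac1k\sum_{i\le k}(\sigma_i-\sigma_k)^2\le\frac1k\sum_{i\le k}\sigma_i^2.\tag{8}$$

**Lower bound in (i).** Take any $(q,a)$ with $V=\iint a^2/q\,d\nu\,d\mu<\infty$. The kernel

$$R(y,y')=\int(w-a)(x,y)(w-a)(x,y')\,\mu(dx)$$

is integrable. Let $\Sigma$ maximize $\langle R,\Sigma\rangle$ over $\mathcal C$, with value $\beta^2$. Then $\sup_v\int J_k\,d\mu=\beta^2+V/k$.

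If $v$ represents $\Sigma$ and $h$ is bounded, the map $(v\cos\delta h,\ \sin\delta h)$ belongs to $\mathcal V$. Its kernel is

$$\Sigma+\delta^2\Big[h(y)h(y')-\tfrac12\big(h(y)^2+h(y')^2\big)\Sigma\Big]+O(\delta^4),$$

uniformly in $y,y'$. Maximality of $\Sigma$ therefore gives

$$\|(K-K_a)h\|_2^2\le\int h^2p\,d\nu,\qquad p(y)=\int R(y,y')\Sigma(y,y')\,\nu(dy').$$

It follows that $p\ge0$ almost everywhere, and $\int p\,d\nu=\beta^2$.

Put $\bar q=(q+p/\beta^2)/2$, or $\bar q=q$ if $\beta=0$. On $L^2(\bar q\nu)$, the operator norm of $K-K_a$ is at most $\sqrt2\beta$, and the Hilbert–Schmidt norm of $K_a$ is at most $\sqrt{2V}$. Since $(\sum_{i\le k}\sigma_i^2)^{1/2}$ is a norm on operators,

$$\mathcal S(k)^{1/2}\le\sqrt2\beta+\sqrt{2V/k}\le2\sqrt{\beta^2+V/k}.$$

Thus $\mathcal S(k)\le4\phi_2(k)^2$, and Theorem 1 applies.

**Part (ii).** Write $C(w)$ for the stated constant, and put $C^*=\lim_{t\to\infty}t\phi_2(t)^2$. By (3), and by (6) with $k\to\infty$ and then $t\to\infty$, we have $k\mathcal E_2(k)^2\to C^*$. Taking $a=w$ with $q=1$ or $q\propto\|w(\cdot,y)\|_2$ shows that $C^*\le C(w)$.

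Suppose $C^*<\infty$. Choose $(q_t,a_t)$ with $t\sup_v\int J_t\,d\mu\le C^*+o(1)$. Then $V_t=\iint a_t^2/q_t\,d\nu\,d\mu\le C^*+o(1)$, and $K_{a_t}1_E\to K1_E$ in $L^2(\mu)$ for each Borel set $E$. For a finite partition into sets $E$ of positive measure, the Minkowski and Cauchy–Schwarz inequalities give

$$\sum_E\frac{\|K_{a_t}1_E\|_2^2}{\nu(E)}\le V_t\quad\text{under (P)},\qquad\Big(\sum_E\|K_{a_t}1_E\|_2\Big)^2\le V_t\quad\text{under (F)}.$$

Letting $t\to\infty$ gives $C(w')\le C^*$, where $w'(x,y)=K1_E(x)/\nu(E)$ for $y\in E$. Along an increasing generating sequence of partitions, $w'\to w$ almost everywhere. Fatou's lemma gives $C(w)\le C^*$. ∎

### A.7 Proof of Theorem 4

Substituting $\hat L$ for $L$ changes $\alpha_2$ by at most $\|\hat L-L\|_2$. It changes $\alpha_0$, integrated over $\gamma$, by at most $\|\hat L-L\|_1$. Also $\alpha_1=\int_0^2\alpha_0\,d\gamma$, so $\mathcal R_1\le\mathcal R_0$. This proves the upper bounds.

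For $r=1,2$ and functions $L,L'$ bounded by 1, let $d_r(L,L')$ be the supremum over $\mathcal B$ of the difference between their values of $\alpha_r$. Letting $\ell$ approach $L$ and $L'$ gives

$$d_2(L,L')\ge\|L-L'\|_2,\qquad d_1(L,L')\ge\tfrac12\|L-L'\|_1.$$

Given $\hat\alpha_r$, choose $\hat L\in\mathcal B$ whose risk values are uniformly closest to $\hat\alpha_r$, up to $\delta$. By density, $d_r(\hat L,L)\le2\sup_\ell|\hat\alpha_r-\alpha_r|+\delta$. Hence $\mathcal E_2\le2\mathcal R_2$ and $\mathcal E_1\le4\mathcal R_1$. Apply Theorems 1 and 2. ∎

### A.8 Proof of Theorem 5

**Upper bound.** We use a centered U-statistic, a device familiar from Robins et al. (2008). We may assume $k\ge4$. Put $n=\lfloor k/2\rfloor$, fix $A$, and view kernels as operators on $L^2(\nu)$.

From the first $n$ paths form $\hat u=n^{-1}\sum_jA(\cdot,Y_j)h(Y_j)$. In $L^2(\nu)$ it satisfies $\mathbb E\|\hat u-Ah\|^2\le\|A\|_{\rm HS}^2/n$. Choose $\hat h$ from a countable dense subset of $\mathcal H$ to minimize $\|A\hat h-\hat u\|$ up to $\|A\|_{\rm HS}/\sqrt n$. The residual $\eta=h-\hat h$ then satisfies $|\eta|\le2$ and $\mathbb E\|A\eta\|^2\le9\|A\|_{\rm HS}^2/n$.

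Using the next $n$ paths, set

$$\hat\alpha=\|K\hat h\|_2^2+\frac2n\sum_j(H\hat h)(Y_j)\eta(Y_j)+\frac1{n(n-1)}\sum_{i\ne j}A(Y_i,Y_j)\eta(Y_i)\eta(Y_j).$$

Condition on the first sample. The bias is $\langle A-H,\eta\otimes\eta\rangle$, whose absolute value is at most $4\sup_{\mathcal C}|\langle H-A,\Sigma\rangle|$. Since $H$ is a Markov kernel, $|H\hat h|\le1$, and the middle term has variance at most $16/n$. By the variance formula for U-statistics, the last term has variance at most

$$\frac{16\|A\eta\|^2}n+\frac{64\|A\|_{\rm HS}^2}{n^2}.$$

Its expectation is at most $208\|A\|_{\rm HS}^2/n^2$. Optimizing over $A$ proves the upper bound.

For the spectral bound on $\psi$, shrink the eigenvalues of $H=K^*K$ by $\sigma_{k^2}(1)^2$ to obtain $A$. Then use $(x+y)^2\le2x^2+2y^2$ and argue as in (8).

**Construction of two priors.** The minimax theorem on $\mathcal C-\mathcal C$ gives

$$\psi(k)\le\max_{\Delta\in\mathcal C-\mathcal C}\ \inf_A\Big\{\langle H-A,\Delta\rangle+\frac{\|A\|_{\rm HS}}k\Big\}.$$

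The infimum is $-\infty$ unless $\|\Delta\|_{\rm HS}\le1/k$. So there are $\Delta_0,\Delta_1\in\mathcal C$ such that $\Delta=\Delta_1-\Delta_0$ satisfies $\|\Delta\|_{\rm HS}\le1/k$ and $\langle H,\Delta\rangle\ge\psi(k)$.

Let $\varrho(u)=\sinh u-u$, applied pointwise to kernels. Its Taylor coefficients are nonnegative, $\varrho(1)<1/5$, and $0\le\varrho'<0.55$ on $[-1,1]$. Therefore

$$(\Sigma_0,\Sigma_1)\mapsto\big(\tfrac45\Delta_0+\varrho(\Sigma_1),\ \tfrac45\Delta_1+\varrho(\Sigma_0)\big)$$

is a contraction of $\mathcal C^2$ in the $L^\infty$ norm. Its fixed point satisfies

$$\sinh\Sigma_1-\sinh\Sigma_0=\tfrac45\Delta,\qquad\text{and hence}\qquad|\Sigma_1-\Sigma_0|\le\tfrac45|\Delta|.$$

Let $v_0,v_1$ represent $\Sigma_0,\Sigma_1$. For $0\le s\le1$, put $v_s=(\sqrt{1-s}\,v_0,\sqrt s\,v_1)$, with kernel $\Sigma_s$. Let $\mathbb E_s$ refer to the coin experiment with prior (5), $v=v_s$ and $\kappa=1$. A direct calculation gives $\mathbb E_s[m_\theta\otimes m_\theta]=e^{-1}\sinh\Sigma_s$. With $\alpha=\|Km_\theta\|_2^2$, it follows that

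$$\mathbb E_1\alpha-\mathbb E_0\alpha\ge\frac4{5e}\,\psi(k).\tag{9}$$

**Lower bound.** Let $\hat\alpha$ have worst-case root MSE $\epsilon$. Expand the likelihood $\Lambda$ of A.4 into products of factors $c_je^{\mathrm i\varepsilon_jG_j}$ with signs $\varepsilon_j$. For a set $E$ of indices and fixed paths, the prior mean of such a product is

$$e^{-|E|/2}\exp\Big(-\sum_{i<j,\ i,j\in E}\varepsilon_i\varepsilon_j\Sigma_s(Y_i,Y_j)\Big).$$

No diagonal value of $\Sigma_s$ appears. Differentiating this mean in $s$ therefore has the same effect as applying $\sum_{i<j}(\Sigma_1-\Sigma_0)(Y_i,Y_j)\,\partial^2/\partial G_i\partial G_j$ before taking the mean. Consequently

$$\frac d{ds}\mathbb E_s\hat\alpha=\mathbb E_s[\hat\alpha\,\Xi],\qquad\Xi=\sum_{i<j}(\Sigma_1-\Sigma_0)(Y_i,Y_j)\,\xi_i\xi_j.$$

Given $\theta$ and the paths, the $\xi_j$ are independent and centered. By (7),

$$\mathbb E_s[\Xi\mid\theta]=0,\qquad\mathbb E_s\Xi^2\le\binom k2\|\Sigma_1-\Sigma_0\|_{\rm HS}^2\le\frac8{25}.$$

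The derivative thus equals $\mathbb E_s[(\hat\alpha-\alpha)\Xi]$, which is at most $0.57\epsilon$ by Lemma 2. The bias at each endpoint is at most $\epsilon$. So (9) gives $4\psi(k)/(5e)\le2.57\epsilon$, and $\epsilon\ge\psi(k)/9$.

Finally, compare the constant means $m=1/2$ and $m=1/2+1/(4\sqrt k)$. Their targets differ by at least $1/(4\sqrt k)$. The $\chi^2$ divergence of the second data law from the first is at most $e^{1/12}-1<0.09$. By Cauchy–Schwarz, the means of $\hat\alpha$ differ by at most $0.3\epsilon$. Hence $1/(4\sqrt k)\le2.3\epsilon$. ∎

### A.9 Proof of Proposition 1

Let paths lie in $[0,1]^p$, and fix an integer $D\ge2$. Take $n=pD$ equally likely scenarios $x=(i,b)$, with $i\le p$ and $b\le D$. Given $x$, the path is uniform on $E_x=\{(b-1)/D<y_i\le b/D\}$. Then $\nu$ is uniform and $w=D1_{E_x}$. Put $k=\lceil Dn^{2/r}\rceil$.

Write $L(x)=\int h\,d\nu+\delta_x$. Centered functions of different coordinates are orthogonal, so $\sum_x\delta_x^2\le D$. Under (P), estimate $\int h\,d\nu$ by the sample mean, and let $\hat\delta_x$ be the sample mean of $(w(x,\cdot)-1)h$. Let $\tilde\delta$ be a point of the Euclidean ball of radius $\sqrt D$ nearest to $\hat\delta$ in the maximum norm. With $\eta=\max_x|\hat\delta_x-\delta_x|$,

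$$\|\tilde\delta-\delta\|_r^r\le4D(2\eta)^{r-2}/n.$$

As $p\to\infty$, the bounded variable $\eta$ tends to zero in probability, by Hoeffding's inequality and a union bound. Hence $\mathcal E_r(k)\le(C_r+o(1))k^{-1/2}$ in each design, where $C_r$ depends only on $r$.

Now take any mesh with finite error. If $K_a1_{E_x}(x)\le1/2$ for some $x$, the payoff $1_{E_x}$ gives error at least $n^{-1/r}/2\ge\frac12\sqrt{D/k}$.

Otherwise, Cauchy–Schwarz gives $\int a(x,\cdot)^2/q\,d\nu\ge1/(4\int_{E_x}q\,d\nu)$ for all $x$. The average of $\int_{E_x}q\,d\nu$ over $x$ is $1/D$, so $\iint a^2/q\,d\nu\,d\mu\ge D/4$. Lyapunov's convexity theorem supplies a sign-valued $h$ with $K_ah=0$. For this payoff the averaged variance is at least $D/(4k)$.

In both cases the error is at least $\frac12\sqrt{D/k}$. Since $D$ is arbitrary, the ratio is unbounded. ∎

### A.10 Proof of Proposition 2

A semilinear estimator is $\langle a,h\rangle$, with $a=a(E,b)$ supported on $E$. Its MSE is convex in $h$, so it is largest at a sign vector, for which $hh^\top$ is a correlation matrix. By the minimax theorem, the best semilinear MSE is at most

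$$\max_\Sigma\ \mathbb E\min_a\,(a-b)^\top\Sigma(a-b),$$

the maximum being over correlation matrices. Represent a maximizer by unit vectors $v_i$. The inner minimum equals $\|z\|^2$, where $z$ is the component of $\sum_ib_iv_i$ orthogonal to $\{v_i:i\in E\}$.

Take $h_i=\operatorname{sign}\langle v_i,\theta\rangle$. Given $(E,b)$, the variable $\langle z,\theta\rangle$ is independent of the observations. Every estimator $\hat\beta$ with finite MSE therefore satisfies

$$\mathbb E\big[\langle z,\theta\rangle(\langle b,h\rangle-\hat\beta)\,\big|\,E,b\big]=\sqrt{2/\pi}\,\|z\|^2.$$

By Cauchy–Schwarz, its MSE under this prior is at least $(2/\pi)\,\mathbb E\|z\|^2$. ∎
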